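\documentclass[10pt,twocolumn]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\RN}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

\title{Linear or polylogarithmic: a gap theorem for hybrid zonotope
reachability of autonomous systems with one switching state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

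\begin{abstract}
Hybrid zonotopes represent the $k$-step reachable sets of mixed logical
dynamical systems exactly with $O(k)$ factors and constraints. This
article determines how far that rate can be lowered for autonomous,
deterministic piecewise affine systems, of any dimension, whose guards
depend on one scalar state that evolves independently of the others. The
set considered is the closure of the $k$-step reachability relation. If
the scalar dynamics contain a horseshoe, every representation has
$\Omega(k)$ binary factors. If they do not, $O(\log^2k)$ factors and
constraints suffice, so no intermediate rate occurs. When no mode expands
the scalar state, $O(\log k)$ suffice. Examples attain both upper bounds,
and a planar example shows that the gap disappears with two switching
states. The proof rests on a structure theorem for the mode sequences of
piecewise affine interval maps, which need be neither continuous nor
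injective.
\end{abstract}

\section{Introduction}

Exact reachability analysis of hybrid systems must account for every
sequence of modes that a trajectory can follow, and the number of such
sequences may be exponential in the horizon $k$. Bird, Pangborn, Jain, and
Koeln \cite{bird} introduced the hybrid zonotope to avoid listing them.
Their identity for Mixed Logical Dynamical (MLD) systems \cite{bemporad}
adds a fixed number of continuous factors, binary factors, and constraints
per time step, and so gives exact reachable sets of size $O(k)$.

This size is often larger than necessary. It is noted in \cite{bird} that
a union of $2^N$ convex sets should ideally need just $N$ binary factors,
and redundancy removal eliminates most binary factors in the examples
given there. No bound on the outcome is proven, however. Later work has
developed sets that relate states to their successors \cite{siefert},
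reductions by over-approximation \cite{zhang}, and exact representations
whose memory is linear in the horizon \cite{robbins}. The guarantees for
these exact methods remain at best linear in $k$.

The theory of interval maps suggests where a better rate may be possible.
The number of mode sequences of a piecewise monotone map grows
exponentially precisely when the map has a horseshoe
\cite{misiurewiczszlenk,misiurewiczziemian}. Without one, this criterion
gives only the bound $2^{o(k)}$, and a small count does not by itself give
a small representation. More is known for special injective maps. The
count is eventually affine for injective piecewise contractions
\cite{catsigeras}, and integer interval exchanges can be iterated $k$
times in time polynomial in $\log k$ and the input size \cite{eppstein}.

This paper considers autonomous, deterministic systems in which one scalar
state evolves on its own and selects the mode of an affine plant of any
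dimension. Examples include a single thermostat-controlled room with
constant outside temperature and a plant driven by a first-order
sigma-delta modulator with constant input. The main contribution is a gap
theorem for the smallest hybrid zonotope representing the closure of the
$k$-step reachability relation. Its size is $\Theta(k)$ if the scalar map
has a horseshoe and $O(\log^2k)$ otherwise. It is $O(\log k)$ if all
slopes of the scalar map are at most one in absolute value. Neither upper
bound can be improved. For MLD systems in this class, the upper bounds
carry over to forward and backward reachable sets.

The key step is to show that, without a horseshoe, every mode sequence of
length at most $k$ is obtained by deleting entries from one fixed list of
$O(\log^2k)$ words. In particular, the number of mode sequences is either
exponential or at most $k^{O(\log k)}$. No earlier statement of this bound
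for discontinuous, noninjective maps is known to the author. Several of
the tools are classical. The graph of Section~\ref{sec-graph} is a version
of Hofbauer's Markov diagram \cite{hofbauer}, written as a string-matching
automaton \cite{aho}, and the cuts of Section~\ref{sec-blocks} are the
cutting times of kneading theory \cite{bruin}. Covering all runs of a
system by a product of loops is the idea of flat acceleration
\cite{bardin}. What is added here is the bound on the length of that
product.

Section~\ref{sec-prelim} fixes the notation and the class of systems. The
structure of the mode sequences is established in Section~\ref{sec-words}
and converted into the gap theorem in Section~\ref{sec-reach}.
Section~\ref{sec-examples} gives the extremal examples, and
Section~\ref{sec-conclusions} concludes.

\section{Notation and preliminaries}\label{sec-prelim}

Logarithms are to base two, and $k\geq2$. The $m$ modes of a system are
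called letters, and sequences of modes are called words. A word $w$ has
length $|w|$ and subwords $w[s,t]=w_s\cdots w_t$ and $w[s,t)=w[s,t-1]$.
Juxtaposition denotes concatenation.

\begin{defn}
For a finite set of words $\cS$, let $\kappa(\cS)$ be the least length $N$
of a list of words $v_1,\dots,v_N$ such that every element of $\cS$ equals
$v_1^{e_1}\cdots v_N^{e_N}$ for some $e\in\{0,1\}^N$.
\end{defn}

Every list produces the empty word, and $|\cS|\leq2^{\kappa(\cS)}$.
Joining two lists, and writing exponents in binary, gives
\begin{equation}\label{eq-kappa}
\begin{gathered}
\kappa(\cS\cup\cS'),\ \kappa(\cS\cS')\leq\kappa(\cS)+\kappa(\cS'),\\
\kappa(\{u^e\mid 0\leq e\leq E\})\leq\lceil\log(E+1)\rceil .
\end{gathered}
\end{equation}

\subsection{Hybrid zonotopes}

\begin{defn}
\cite{bird} A hybrid zonotope is a set
\[
\left\{G^c\xi^c+G^b\xi^b+c\ \middle|\
\begin{matrix}\xi^c\in[-1,1]^{n_g},\\ \xi^b\in\{-1,1\}^{n_b},\\
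A^c\xi^c+A^b\xi^b=b\end{matrix}\right\},
\]
with real data and $b\in\RN^{n_c}$. This description is called an HCG-rep,
and its size is $n_g+n_b+n_c$.
\end{defn}

A system of linear inequalities in bounded continuous variables and binary
variables becomes an HCG-rep after rescaling and adding one bounded slack
variable per inequality. Linear mappings preserve the size. A generalized
intersection adds the two sizes and one constraint per matched coordinate
\cite[Proposition~7]{bird}. All lower bounds below use the following
observation.

\begin{lem}\label{lem-count}
Intersect a hybrid zonotope with an affine subspace and apply a linear
mapping. If the result is a finite set of $M\geq1$ points, then every
HCG-rep of the hybrid zonotope has $n_b\geq\log M$.
\end{lem}
\begin{proof}
Each value of $\xi^b$ contributes a convex subset of the result, hence at
most one point.
\end{proof}

\subsection{Systems with one switching state}

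Let $\cX=\cY\times\cV$, where $\cY$ is a compact interval with nonempty
interior and $\cV\subset\RN^{n-1}$ is a nonempty polytope given by $q$
inequalities. Let $\cY_1,\dots,\cY_m\subseteq\cY$ be disjoint nonempty
intervals, each of which may or may not contain its endpoints. The state
$x=(y,z)\in\cX$ evolves as
\begin{equation}\label{eq-system}
\left.\begin{aligned}
y_+&=f_a(y)=\lambda_ay+d_a\\
z_+&=A_az+B_ay+b_a
\end{aligned}\ \right\}\quad\text{if }y\in\cY_a .
\end{equation}
Each mode is assumed to map $\cY_a\times\cV$ into $\cX$. A state with $y$
in no $\cY_a$ has no successor. The system is \emph{nonexpanding} if
$|\lambda_a|\leq1$ for all $a$.

The set $\Phi_k$ is the closure of the set of pairs $(x_0,x_k)$ joined by
a trajectory of $k$ steps. If the graph of \eqref{eq-system} is closed, as
it is whenever an MLD model describes it exactly, taking the closure
changes nothing. Logical states are accommodated by placing one copy of
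the scalar range for each logical value side by side in $\cY$.

A word is \emph{feasible} if some trajectory follows it. Let
$f_w=f_{w_{|w|}}\circ\cdots\circ f_{w_1}$, let $\cI_a$ be the interior of
$\cY_a$, and define the cylinder
\[
\cC(w)=\{y\mid f_{w[1,i)}(y)\in\cI_{w_i},\ 1\leq i\leq|w|\}.
\]
Cylinders are open intervals, possibly empty. Two of them are disjoint
unless one word is a prefix of the other.

\begin{defn}
A nonempty word $u$ \emph{covers} a nonempty open interval $\cJ$ if
$\cJ\subseteq f_u(\cJ\cap\cC(u))$. A \emph{horseshoe} is a pair of
distinct words of equal length that cover the same interval.
\end{defn}

\begin{lem}\label{lem-commute}
If there is no horseshoe and $u,v$ cover the same interval, then $uv=vu$.
A nonexpanding system has no horseshoe.
\end{lem}
\begin{proof}
Both $uv$ and $vu$ cover the interval, and they have equal length. In a
nonexpanding system, comparing lengths shows that $u$ can cover $\cJ$ only
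if $\cJ\subseteq\cC(u)$. This holds for at most one word of each length.
\end{proof}

\section{Mode sequences without horseshoes}\label{sec-words}

This section bounds $\kappa$ for the feasible words of a system with no
horseshoe. Put $\Lambda=\log k$ if the system is nonexpanding and
$\Lambda=\log^2k$ otherwise. All implied constants in this section depend
only on $m$.

Until Theorem~\ref{thm-words} the system is also assumed to be
\emph{regular}: every $\cI_a$ is nonempty, every $\lambda_a$ is nonzero,
and the closures of the $\cI_a$ cover $\cY$. A nonempty word is
\emph{admissible} if its cylinder is nonempty.

\subsection{The graph of rays}\label{sec-graph}

An \emph{end} $\gamma$ is a letter $a$ together with one endpoint of
$\cI_a$. The cylinders of a given length cover all but finitely many
points of $\cY$. Thus exactly one of them lies in $\cI_a$ and shares that
endpoint. The corresponding words are the prefixes of an infinite word
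$K_\gamma$, called a \emph{ray}. There are $2m$ ends, and a ray is always
considered together with its end.

For an admissible word or a ray $w$, define
\[
(l_i,r_i)=f_{w[1,i)}^{-1}(\cI_{w_i}).
\]
Each of $l_i$ and $r_i$ corresponds to one end of $\cI_{w_i}$, and
\begin{equation}\label{eq-frame}
f_{w[1,s)}^{-1}\big(\cC(w[s,t])\big)
=\Big(\max_{s\leq i\leq t}l_i,\ \min_{s\leq i\leq t}r_i\Big).
\end{equation}
Hence $w[s,t]$ is a prefix of the ray corresponding to $l_s$ exactly when
$l_s$ attains this maximum. The same holds for $r_s$ and the minimum.

Let $\pi(w)$ be the longest suffix of $w$ that is a prefix of a ray. Let
$\ell_t$ and $\rho_t$ be the first indices attaining $\max_{i\leq t}l_i$
and $\min_{i\leq t}r_i$. Then
\begin{equation}\label{eq-state}
\pi(w[1,t])=w[s_t,t],\qquad s_t=\min\{\ell_t,\rho_t\}.
\end{equation}
On passing from $t-1$ to $t$, each of $\ell_t,\rho_t$ either keeps its
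value or becomes $t$.

Let $\cD(w)=f_{w[1,|w|)}(\cC(w))$ be the set of positions at which the
last letter of $w$ is read. If that letter is $a'$, then
$\cD(wa)=f_{a'}(\cD(w))\cap\cI_a$. By \eqref{eq-frame} and
\eqref{eq-state}, $\cD(\pi(w))=\cD(w)$, so $wa$ is admissible if and only
if $\pi(w)a$ is. In that case $\pi(wa)=\pi(\pi(w)a)$.

The graph $\cG$ has as vertices the nonempty ray prefixes of length at
most $k$, so it has at most $2m$ vertices of each length. It has an edge
labeled $a$ from $v$ to $\pi(va)$ whenever $|v|<k$ and $va$ is admissible.
Every admissible word $w$ with $|w|\leq k$ defines the walk $\pi(w[1,t])$,
$t=1,\dots,|w|$. Conversely, every walk that starts at a single letter
spells an admissible word.

An edge is a \emph{jump} if $\pi(va)\neq va$. In that case
$va=p\,\pi(va)$, and the jump is said to \emph{emit} $p$. A walk jumps at
time $t$ exactly when $s_t>s_{t-1}$. If the walk of $w$ emits
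$p_1,\dots,p_r$, then
\begin{equation}\label{eq-emit}
w=p_1\cdots p_r\,\pi(w).
\end{equation}
All other edges increase the length, so every cycle contains a jump.

\begin{lem}\label{lem-cycles}
Every strongly connected component of $\cG$ is a single vertex or a simple
cycle. If the system is nonexpanding, $\cG$ has no cycle.
\end{lem}
\begin{proof}
Let $u$ and $u'$ label closed walks at a vertex $v$ with last letter $a$.
Both end in $a$, so $au=\tilde ua$ and $au'=\tilde u'a$ for some words
$\tilde u,\tilde u'$. Since $\cD(vu)=\cD(vu')=\cD(v)$, these words cover
$\cD(v)$. They commute by Lemma~\ref{lem-commute}, which gives
$auu'=au'u$. Thus $u$ and $u'$ begin with the same letter, and at most one
edge leaving $v$ stays in its component.

In a nonexpanding system the length of $\cD(v)$ cannot increase along an
edge. It decreases strictly along a jump, because $\cC(va)=\cC(v)$ would
make $va$ a ray prefix. Hence there is no cycle.
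\end{proof}

\begin{lem}\label{lem-jumps}
The walk of an admissible word of length at most $k$ uses $O(\log k)$
distinct jumps.
\end{lem}
\begin{proof}
The walk passes through each component in one stretch. Delete laps from
each cycle for as long as at least one full lap remains. The new walk uses
the same edges and visits each vertex at most twice. Consider the word
that it spells.

If jumps occur at times $t<t'$, then $s_{t'}\geq t$. Indeed, one of the
two indices, say $\ell_t$, equals $t$. If $s_{t'}<t$, then $\rho_{t'}<t$,
so $\rho$ is constant and equal to $s$ from time $t$ to time $t'$. This
excludes a jump at $t'$.

Fix an integer $N\geq1$, and let $t_1<\dots<t_r$ be the times of the jumps
whose source has length in $[N,2N)$. For $i\leq r-2$,
\[
N\leq t_{i+2}-s_{t_{i+2}-1}\leq t_{i+2}-s_{t_{i+1}}\leq t_{i+2}-t_i .
\]
The time windows $[t_i,t_i+N)$ for odd $i\leq r-2$ are therefore disjoint
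and lie within the walk. During them, only vertices of length less than
$3N$ are visited. There are at most $6mN$ such vertices, so there are at
most $12m$ windows, and $r\leq24m+2$. Summing over the powers of two
$N\leq k$ completes the proof.
\end{proof}

\subsection{Cuts and blocks}\label{sec-blocks}

Let $K$ be a ray. Reflect the line if necessary so that its own end
corresponds to $l_1$, which gives $l_i\leq l_1$ for all $i$. The
\emph{cuts} $1=\tau_0<\tau_1<\cdots$ of $K$ are the indices at which $r_i$
is smaller than all its predecessors. There may be finitely many. Let
$\gamma_j$ be the end corresponding to $r_{\tau_j}$. When
$\tau_{j+1}\leq k$, the word
\[
\beta_j=K[\tau_j,\tau_{j+1}],
\]
together with its end $\gamma_j$, is called a \emph{block}. Removing its
last letter gives the word $\bar\beta_j$. A block determines the next end
$\gamma_{j+1}$ through its last letter and the sign of the slope of
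$f_{\bar\beta_j}$. Three facts follow from \eqref{eq-frame}.
\begin{enumerate}
\item[F1] If $K[1,t]a$ is admissible and is not a prefix of $K$, then
$t+1$ is a cut. This is because $\cC(K[1,t+1])\neq\cC(K[1,t])$.
\item[F2] The word $K[\tau_j,t]$ is a prefix of $K_{\gamma_j}$ exactly
when there is no cut in $(\tau_j,t]$. Hence, of two distinct blocks with
the same end, neither is a prefix of the other.
\item[F3] If $l_s=\max_{s\leq i\leq t}l_i$, then $K[s,t]$ is a prefix of
the ray $K'$ corresponding to $l_s$. From the first cut of $K$ in $[s,t]$
up to $t$, the rays $K$ and $K'$ have the same cuts with the same ends,
after a shift of indices by $s-1$.
\end{enumerate}

\begin{lem}\label{lem-blocks}
The rays contain $O(\log k)$ distinct blocks.
\end{lem}
\begin{proof}
For each block choose, among all rays, an occurrence $K[\tau,\tau']$ as a
block with the least $\tau$. At most $2m$ blocks have $\tau=1$. Suppose
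$\tau\geq2$. Consider the walk of $K[2,k]$, keeping the indices of $K$, so
that the extrema defining $\ell_t$ and $\rho_t$ are over $2\leq i\leq t$.
Then $\rho_{\tau'-1}=\tau$ and $\rho_{\tau'}=\tau'$.

If $\ell_{\tau'}\leq\tau$, then F3 gives an occurrence of the same block
starting at $\tau-\ell_{\tau'}+1<\tau$, contrary to the choice of $\tau$.
Thus $s_{\tau'}>\tau\geq s_{\tau'-1}$, and the walk jumps at $\tau'$.

This jump determines the block up to two possibilities. The block ends
with the label of the jump, and it starts at the first index attaining one
of the two extrema of the source word. Applying Lemma~\ref{lem-jumps} to
the $2m$ words $K[2,k]$ gives the result.
\end{proof}

By F2, distinct blocks with the same end have disjoint cylinders. One
block is called \emph{lower} than another if its cylinder is farther from
that end.

\begin{lem}\label{lem-monotone}
Along a ray, each occurrence of a block is followed by at most one
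occurrence of a lower block with the same end.
\end{lem}
\begin{proof}
Suppose that $i<j<j'$, that $\gamma_i=\gamma_j=\gamma_{j'}$ is an end of
$\cI_a$, and that $\beta_j$ and $\beta_{j'}$ are both lower than
$\beta_i$. Put $u=K[\tau_i,\tau_j)$ and $v=K[\tau_j,\tau_{j'})$.

Since $\tau_j$ is a cut, the interval $\cD(ua)$ extends to the end
$\gamma_j$. It also meets $\cC(\beta_j)$, because $u\beta_j$ is
admissible. It therefore contains $\cC(\beta_i)$. Moreover,
$\cC(ua)\subseteq\cC(\beta_i)$, so $u$ covers $\cC(\beta_i)$. The same
argument with $j'$ shows that $uv$ covers $\cC(\beta_i)$.

Lemma~\ref{lem-commute} gives $uuv=uvu$, and so $uv=vu$. However, $uv$
begins with $\beta_i$ and $vu$ begins with $\beta_j$. This contradicts F2.
\end{proof}

For a block $\beta$, let $\cS_\beta$ be the set of all words $K[1,\tau_j)$
that precede an occurrence of $\beta$ as a block of a ray.

\begin{lem}\label{lem-prefixes}
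$\sum_\beta\big(1+\kappa(\cS_\beta)\big)=O(\Lambda)$.
\end{lem}
\begin{proof}
Fix a ray and an end, and consider the successive blocks with that end. By
Lemma~\ref{lem-monotone}, this sequence moves down from a given block at
most once, and up to a given block at most twice. By
Lemma~\ref{lem-blocks} it therefore changes $O(\log k)$ times.

Split the full block sequence of the ray immediately before every such
change, for every end. Within each resulting stretch, an end determines
its block and hence the next end. Consequently, if
$\sigma_0<\dots<\sigma_E$ are the starting indices of the blocks with end
$\gamma$ in one stretch, then
\[
K[1,\sigma_e)=pu^e,\qquad 0\leq e\leq E,
\]
for some words $p$ and $u$. There are $O(\log k)$ such families in total.

When $E\geq1$, call $(\gamma,u)$ a \emph{loop}. By F2, a loop determines
its first block. For each loop, let $E$ now denote the largest value that
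it has in any family. A list for $\cS_\beta$ consists of the words $p$ of
its families followed by lists for the powers of its loops. Thus
\begin{equation}\label{eq-loops}
\sum_\beta\kappa(\cS_\beta)\leq O(\log k)
+\sum_{\text{loops}}\lceil\log(E+1)\rceil .
\end{equation}
Since $E\leq k$, this is $O(\log^2k)$.

Now let the system be nonexpanding. Take a loop with $E\geq3$ and a family
attaining this value. The map $\phi=f_p^{-1}\circ f_u^{-1}\circ f_p$ sends
$(l_i,r_i)$ to $(l_{i+|u|},r_{i+|u|})$ for
$\sigma_0\leq i\leq\sigma_E-|u|$. The cuts $\sigma_0$ and $\sigma_1$ have
the same end, so $\phi$ is increasing and
$\phi(r_{\sigma_0})=r_{\sigma_1}<r_{\sigma_0}$. Its slope is at least one,
and hence $\phi(y)<y$ for all $y\leq r_{\sigma_0}$. Admissibility gives
$l_i<r_{\sigma_0}$, so $l_{i+|u|}<l_i$ in the stated range. The maximum of
$l_i$ over $[\sigma_0,\sigma_E]$ is therefore attained at some
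$s<\sigma_1$.

Let $K'$ be the ray given by F3. Its indices $\sigma_e-s+1$, for
$1\leq e\leq E$, are consecutive cuts with end $\gamma$. For any integer
$N$ with
\begin{equation}\label{eq-scales}
|u|<N\leq(E-1)|u|,
\end{equation}
the word $u$ is thus the part of $K'$ that starts at the last such cut not
exceeding $N$ and stops just before the next one. Hence $K'$, $\gamma$,
and $N$ determine the loop, and each $N$ satisfies \eqref{eq-scales} for
at most $4m^2$ loops. For each loop, at least $\log(E-1)-1$ powers of two
satisfy \eqref{eq-scales}, and all of them are at most $k$. The sum in
\eqref{eq-loops} is therefore $O(\log k)$.
\end{proof}

\subsection{A common list for all mode sequences}

\begin{prop}\label{prop-regular}
For a regular system with no horseshoe, the admissible words of length at
most $k$ have $\kappa=O(\Lambda)$.
\end{prop}
\begin{proof}
A word $w$ is decomposed in three stages, starting from \eqref{eq-emit}.

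\emph{Emitted words.} Let $\cP_h$ be the set of words emitted by jumps
into the vertex $h$. Consider a jump from $K[1,t]$ with label $a$. By F1,
$t+1=\tau_{j+1}\leq k$ for some $j$. In the word $K[1,t]a$ it holds that
$\ell_{t+1}=t+1$ and $\rho_{t+1}\in\{\tau_j,t+1\}$. The emitted word and
the target are therefore
\[
\big(K[1,\tau_j),\ \bar\beta_ja\big)\quad\text{or}\quad
\big(K[1,\tau_j)\bar\beta_j,\ a\big).
\]
Each block $\beta$ thus contributes to at most $2m$ sets $\cP_h$, and it
contributes only words of $\cS_\beta\cup\cS_\beta\bar\beta$. By
Lemmas~\ref{lem-blocks} and~\ref{lem-prefixes}, there are $O(\log k)$
targets of jumps and $\sum_h\kappa(\cP_h)=O(\Lambda)$. The cycles of $\cG$
are disjoint and each contains a target, so there are $O(\log k)$ cycles.

Take the components of $\cG$ in topological order. For a vertex $h$ on no
cycle, write down a shortest list for $\cP_h$. For a cycle with vertices
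$h_1,\dots,h_c$, write down the lists for $\cP_{h_1},\dots,\cP_{h_c}$.
Follow them by a list for the powers, up to $k$, of the word emitted by
one lap from $h_c$ to $h_c$, and then by the lists for
$\cP_{h_1},\dots,\cP_{h_c}$ again. The combined list produces
$p_1\cdots p_r$ for every $w$. Its length is $O(\Lambda)$, since a
nonexpanding system has no cycles.

\emph{The final vertex.} The word $v=\pi(w)$ is a prefix of a ray $K$. Let
$\tau_j$ be the last cut of $K$ not exceeding $|v|$. If $j=0$, stop.
Otherwise remove $K[1,\tau_j)$ from the front of $v$. By F2 the remainder
is a nonempty prefix of $K_{\gamma_j}$, and the step is repeated with that
ray. Call a step \emph{closed} if $\tau_{j+1}$ exists and is at most $k$,
and \emph{open} otherwise.

A closed step with block $\beta$ removes a word of $\cS_\beta$ and leaves
a word shorter than $\beta$. By F1 and F2, the index $|\beta|$ is a cut of
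the new ray. The next step, if there is one, is therefore closed, and its
block lies within the indices $2,\dots,|\beta|$. Thus all open steps come
first, and the closed steps use blocks of strictly decreasing length.
Joining the lists for the sets $\cS_\beta$ in order of decreasing
$|\beta|$ accounts for the closed steps with $O(\Lambda)$ words.

In an open step, the current ray determines both the removed word and the
next ray. For a given first and last ray, the open steps together remove a
word $pu^e$, where $p$ and $u$ are fixed and $e\leq k$. These words need a
list of length $O(\log k)$.

\emph{The remainder.} When the process stops, the remaining word $v$
satisfies $\cC(v)=\cI_a$, where $a$ is its first letter. Suppose that $a$
occurs again in $v$, and let $u_a$ be the part before the second
occurrence. Then every point of $\cI_a$ follows $u_a$ back into $\cI_a$.
So $u_a$ depends only on $a$, and $v$ is a prefix of a power of $u_a$. In
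either case $v=u_a^e\,a\,w'$, where $0\leq e\leq k$ and $w'$ does not
contain $a$. The words $u_a^ea$ need a list of length $O(\log k)$.

Altogether, one list of length $O(\Lambda)$ produces the part of $w$ that
precedes $w'$. The word $w'$ is empty or admissible, and it has fewer
distinct letters than $w$. Hence $m$ copies of this list produce $w$.
\end{proof}

\begin{thm}\label{thm-words}
If the system \eqref{eq-system} has no horseshoe, then its feasible words
of length at most $k$ have $\kappa=O(\log^2k)$. If it is nonexpanding,
they have $\kappa=O(\log k)$. The numbers of these words are therefore at
most $k^{O(\log k)}$ and $k^{O(1)}$, respectively.
\end{thm}
\begin{proof}
Keep the modes with $\cI_a\neq\emptyset$ and $\lambda_a\neq0$. Fill each
of the at most $m+1$ remaining gaps of positive length in $\cY$ with a new
mode whose scalar map is the identity. The resulting scalar system is
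regular, and it is nonexpanding if the original one is. It has no
horseshoe. Indeed, if a word containing a new letter $a$ covers $\cJ$,
then $\cJ\subseteq\cI_a$, and only powers of $a$ can cover $\cJ$.
Proposition~\ref{prop-regular} applies to this system.

Call a step of the original system singular if it starts at an endpoint of
its interval or uses a mode with zero slope. Such a step ends in the set
$\mathcal{E}$ of images under $f_a$ of endpoints of $\cY_a$, taken over
all $a$. This set has at most $2m$ points. A scalar trajectory that
repeats no point of $\mathcal{E}$ has at most $2m$ singular steps, and
between them it follows admissible words of the regular system. By
\eqref{eq-kappa}, the words of such trajectories have $\kappa=O(\Lambda)$.

Any other trajectory is periodic from the first point $y\in\mathcal{E}$
that it later revisits. Its word is $w'u_y^ew''$, where $u_y$ is the word
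of one least period and the parts following $w'$ and $w''$ each repeat no
point of $\mathcal{E}$. A further use of \eqref{eq-kappa} completes the
proof.
\end{proof}

\section{Reachable sets with one switching state}\label{sec-reach}

In this section each entry of a list is turned into one binary factor,
which decides whether a whole word is executed or skipped. The gap theorem
then follows.

\subsection{From lists to hybrid zonotopes}

The next lemma does not require a single switching state.

\begin{lem}\label{lem-hcg}
Consider affine modes that map closed polytopic domains in a polytope
$\cX\subset\RN^n$ into $\cX$. For a word $v$, let $\cX_v$ be the set of
states that can follow $v$. Suppose that $\cX$ and every nonempty $\cX_v$
are each given by at most $q'$ inequalities, and that the feasible words
of length $k$ have $\kappa\leq N$, where $N\geq1$. Then the $k$-step
reachability relation has an HCG-rep with $n_b\leq N$ and
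$n_g,n_c=O((n+q')N)$.
\end{lem}
\begin{proof}
Take a list $v_1,\dots,v_N$ and discard its infeasible entries. Let $F_v$
be the affine map of the word $v$. Introduce $x^0,\dots,x^N\in\cX$ and
$e\in\{0,1\}^N$, and impose $\sum_ie_i|v_i|=k$ together with
\begin{align*}
e_i=0&\ \Rightarrow\ x^i=x^{i-1},\\
e_i=1&\ \Rightarrow\ x^{i-1}\in\cX_{v_i},\ \ x^i=F_{v_i}(x^{i-1}).
\end{align*}
Since $\cX$ is bounded, each $i$ needs $O(n+q')$ big-$M$ inequalities.
Every solution describes a trajectory of $k$ steps from $x^0$ to $x^N$.
Conversely, every such trajectory gives a solution, because the list
produces its word. Projecting onto $(x^0,x^N)$ gives the result.
\end{proof}

\subsection{The gap theorem}

\begin{thm}\label{thm-gap}
Consider the system \eqref{eq-system}.
\begin{enumerate}
\item[(i)] If it has a horseshoe with words of length $p$, then every
HCG-rep of $\Phi_k$ has $n_b\geq\lfloor k/p\rfloor$, and the least size of
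an HCG-rep is $\Theta(k)$.
\item[(ii)] If it has no horseshoe, then $\Phi_k$ has an HCG-rep with
$n_b=O(\log^2k)$ and $n_g,n_c=O((n+q)\log^2k)$.
\item[(iii)] If it is nonexpanding, then $\Phi_k$ has an HCG-rep with
$n_b=O(\log k)$ and $n_g,n_c=O((n+q)\log k)$.
\end{enumerate}
The constants in (ii) and (iii) depend only on $m$.
\end{thm}
\begin{proof}
The states that follow a given word are described by strict and nonstrict
linear inequalities. If the word is feasible, relaxing the strict
inequalities gives the closure of this set. Relaxation may also create
words that were not feasible, and these are excluded with one additional
state.

Choose one scalar trajectory for each feasible word of length $k$. Choose
compact intervals $\tilde\cY_a\subseteq\cY_a$ that contain the finitely
many points of these trajectories lying in $\cY_a$. Add a state
$\tilde y\in\cY$ with $\tilde y_+=f_a(\tilde y)$, and give mode $a$ the
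domain $\overline{\cY_a}\times\cV\times\tilde\cY_a$. The augmented system
has the same feasible words of length $k$ as \eqref{eq-system}, so its
$k$-step relation projects onto $\Phi_k$. The states that follow a word
form the product of $\cV$ and two intervals. Thus Lemma~\ref{lem-hcg}
applies with $q'=q+4$, and Theorem~\ref{thm-words} gives (ii) and (iii).
The trivial bound $\kappa\leq mk$ gives the upper bound in (i), which is
the rate of \cite[Theorem~8]{bird}.

Now let the words $u\neq v$ of length $p$ cover $\cJ$. All their letters
have nonzero slopes. Write $k=jp+r$ with $0\leq r<p$, and let $u'$ consist
of the first $r$ letters of $u$. Each of the $2^j$ words $w\in\{u,v\}^j$
covers $\cJ$. Hence, for every $\eta$ in the nonempty open interval
$f_{u'}(\cJ\cap\cC(u))$, each cylinder $\cC(wu')$ contains a point $y_0$
with $y_k=\eta$. These cylinders are disjoint.

The projection of $\Phi_k$ onto $(y_0,y_k)$ is a finite union of graphs of
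affine functions on intervals. Choose $\eta$ to differ from the values of
the constant ones. The set of $y_0$ in the slice $y_k=\eta$ is then finite
and has at least $2^j$ points. Lemma~\ref{lem-count} gives $n_b\geq j$.
\end{proof}

\begin{cor}
Suppose that \eqref{eq-system} has a closed graph and no horseshoe, and
let $\cR_0\subseteq\cX$ have an HCG-rep of size $s$. Then the forward and
backward $k$-step reachable sets of $\cR_0$ have HCG-reps of size
$s+O((n+q)\log^2k)$. If the system is nonexpanding, size
$s+O((n+q)\log k)$ suffices.
\end{cor}
\begin{proof}
The set $\Phi_k$ is now the exact relation. Restrict $x_0$ or $x_k$ to
$\cR_0$ by a generalized intersection, and project onto the other.
\end{proof}

\begin{rem}
With a horseshoe, a particular forward reachable set may still be simple.
Part (i) becomes a statement about forward reachable sets once a constant
state is added to the plant and initialized to $y_0\in\cY$. Note also that
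Theorem~\ref{thm-gap} counts factors and constraints, as in \cite{bird}.
It does not bound the bit length of the coefficients.
\end{rem}

\section{Examples}\label{sec-examples}

The first two examples show that the rates in (ii) and (iii) are attained.
The third shows that the gap requires a single switching state.

\subsection{Unstable scalar system with relay feedback}

Let $\mu_j=2^{2^j}$, $c_0=1$, $c_{j+1}=c_j(\mu_j-1)/(\mu_j+1)$, and
$h=\lim_jc_j\approx0.175$. Consider the two modes
\begin{equation}\label{eq-relay}
y_+=\begin{cases}2y+1,&y\in[-1,-h]\quad(\text{mode }L),\\
2y-1,&y\in[h,1]\quad(\text{mode }R).\end{cases}
\end{equation}
This is the doubling map with the critical symmetric hole, whose
description by Thue--Morse words is known \cite{glendinning}. The facts
needed here are derived directly.

\begin{prop}
The system \eqref{eq-relay} has no horseshoe, and every HCG-rep of its set
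$\Phi_k$ has $n_b\geq(\frac12-o(1))\log^2k$.
\end{prop}
\begin{proof}
For $\mu\geq2$ it holds that
$\frac{\mu-1}{\mu+1}(1-\frac{2}{\mu^2})\geq1-\frac2\mu$. Downward
induction on $j$ gives $c_N/c_j\geq1-2/\mu_j$ for $j\leq N$. Thus
$h\geq c_j(1-2/\mu_j)$, and in particular $h>0$. The map
$g_j(y)=c_j+\mu_j(y-c_j)$ therefore satisfies
\[
g_j(h)\geq-c_j,\qquad g_j(c_{j+1})=-c_{j+1}.
\]
Define $R_0=R$, $L_0=L$, $R_{j+1}=R_jL_j$, and $L_{j+1}=L_jR_j$. Every
$y\in[h,c_j]$ follows $R_j$ to $g_j(y)$, and by symmetry $-y$ follows
$L_j$ to $-g_j(y)$. This holds by induction on $j$, because $g_j$ maps
$[h,c_{j+1}]$ into $[-c_j,-c_{j+1}]$, and the map of $R_jL_j$ has slope
$\mu_j^2$ and fixes $c_{j+1}$.

Furthermore, $g_j$ maps $(c_{j+1},c_j]$ onto $(-c_{j+1},c_j]$. A point of
$[-c_j,c_j]$ thus repeats one of the words $R_j,L_j$ until, after a whole
number of repetitions, it lies in $[-c_{j+1},c_{j+1}]$. Every feasible
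word of length $k$ is therefore a prefix of $W_0^{e_0}\cdots W_J^{e_J}$,
where $J=\lceil\log k\rceil$, $W_j\in\{L_j,R_j\}$, and $e_j\leq k$. There
are $k^{O(\log k)}$ such words, whereas a horseshoe would give
exponentially many.

Let $d=\lfloor\log k\rfloor$, and take nonnegative integers with
$\sum_{j=0}^de_j2^j=k$. Starting from $0$, apply $g_j^{-1}$ exactly $e_j$
times for $j=d,d-1,\dots,0$. This gives a point $y_0$ with $y_k=0$. Its
forward trajectory determines the $e_j$ as the repetition counts above, so
distinct choices give distinct points.

Any choice of $e_j\leq k/(2^jd)$ for $1\leq j\leq d$ can be completed by a
value of $e_0$. The number of points is therefore at least
\[
\prod_{j=1}^d\frac{k}{2^jd}\geq2^{d(d-1)/2}d^{-d}.
\]
The slice $y_k=0$ is finite because both slopes are nonzero, so
Lemma~\ref{lem-count} applies.
\end{proof}

\subsection{Plant driven by a modulator}

Let $\alpha\in(0,1)$ be irrational, let $\cX=[0,1]^2$, and set
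\[
(y_+,z_+)=\begin{cases}(y+\alpha,\ \frac z3),&0\leq y<1-\alpha,\\
(y+\alpha-1,\ \frac{z+2}3),&1-\alpha\leq y<1.\end{cases}
\]
This system is nonexpanding. Its mode sequences are Sturmian, so exactly
$k+1$ words of length $k$ are feasible \cite{morse}. For $z_0=0$, the
ternary digits of $z_k$ record the word. Lemma~\ref{lem-count} gives
$n_b\geq\log(k+1)$, and the least size of $\Phi_k$ is $\Theta(\log k)$.

\subsection{Planar system with two switching states}

Table~\ref{tab-planar} defines a system with states $y_1,y_2\in[0,1]$ and
a logical state $\delta$. Replacing $y_2$ by $y_2+2\delta$ makes it a
planar system with diagonal affine maps on five disjoint closed boxes. The
exponents of $y_1$ and $y_2$ act as counters, an encoding of the kind used
in \cite{koiran}.

\begin{table}[ht]
\caption{A system with intermediate growth.}\label{tab-planar}
\centering
\begin{tabular}{cccc}
\hline
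Mode & $\delta$ & Guard & $(y_1,y_2,\delta)_+$\\
\hline
$a$ & 0 & $y_1\in[0,\frac14]$ & $(4y_1,\ y_2/4,\ 0)$\\[2pt]
$b_0$ & 0 & $y_1\in[\frac12,\frac58]$ & $(4y_1-\frac32,\ y_2/4,\ 1)$\\[2pt]
$b_1$ & 0 & $y_1\in[\frac78,1]$ & $(4y_1-3,\ y_2/4,\ 1)$\\[2pt]
$c$ & 1 & $y_2\in[0,\frac14]$ & $(y_1/4,\ 4y_2,\ 1)$\\[2pt]
$d$ & 1 & $y_2\in[\frac12,1]$ & $(y_1,\ y_2,\ 0)$\\[2pt]
\hline
\end{tabular}
\end{table}

\begin{prop}
The $k$-step relation of this system has an HCG-rep of size
$O(\sqrt k\log k)$, and every HCG-rep of it has $n_b\geq\sqrt k-2$.
\end{prop}
\begin{proof}
Write $b$ for either of $b_0,b_1$. Before and after a letter $b$ it holds
that $y_1\in[\frac12,1]$, and at a letter $d$ it holds that
$y_2\in[\frac12,1]$. The word between two consecutive letters $b$ is
therefore $c^jda^j$, and $j$ increases by one from each such round to the
next. A feasible word of length $k$ thus consists of $O(\sqrt k)$ powers
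of single letters, and $\kappa=O(\sqrt k\log k)$ by \eqref{eq-kappa}. The
states that follow any word form a box, so Lemma~\ref{lem-hcg} gives the
upper bound.

Now start from $y_1\in[\frac12,1]$, $y_2=1$, and $\delta=0$. The $j$th
round is $bc^jda^j$, so $r$ rounds take $r(r+3)$ steps. The first $k$
steps therefore contain $r\geq\sqrt k-2$ letters $b$. Both $b_0$ and $b_1$
map their guards onto $[\frac12,1]$. For each of the $2^r$ choices of
these letters, there is thus an initial $y_1$ that realizes the choice and
gives $y_1=1$ after the last of them. These initial values are distinct
and lead to the same value of $y_1$ at time $k$. Only finitely many
initial values do so, since all slopes are nonzero.
Lemma~\ref{lem-count} gives $n_b\geq r$.
\end{proof}

\section{Conclusions}\label{sec-conclusions}

For autonomous, deterministic systems switched by one independent scalar
state, a horseshoe is the only obstruction to representing the closure of
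the $k$-step relation by a hybrid zonotope of sublinear size. Without a
horseshoe the optimal worst-case size is $\Theta(\log^2k)$, and without
expanding modes it is $\Theta(\log k)$. Intermediate growth appears as
soon as two states enter the guards. The results do not cover time-varying
inputs, or guards on coupled states such as the heated rooms of
\cite{bird}.

\end{document}
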